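# The Critical Width of Normalized Deep Networks Is Exponential in Depth: From Spurious Valleys to Wardrop Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vesseron, Redko and Laclau modelled networks with non-negative normalized weights as congestion games, and asked how the efficiency of their local minima depends on the architecture and the activation. We answer this question for the valleys of deep non-linear networks. Let $n_k$ be the width of the $k$-th of $L$ hidden layers, counted from the output, and let $\rho=\min_k n_k^{1/k}$. On $M\le\rho/2-1$ examples, every sublevel set of the loss is connected. Our main theorem is a converse. Every architecture with $\rho\ge2$ has a spurious valley on some sample that a network of width one fits exactly. The sample has size $O(L\rho)$ for ReLU, and $O(L^2\rho)$ for tanh, sigmoid, softplus, GELU and SiLU. At fixed depth, the width that guarantees a benign landscape is therefore $\Theta(M^L)$, against $O(M)$ for unconstrained weights. For ReLU, either non-negativity or normalization alone has this effect. For the smooth activations, the worst-case barrier at width $n$ decays only as $n^{-\Theta(1/L)}$.

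## 1 Introduction

A standard explanation for the success of local search on deep neural networks (DNNs) is that width removes the bad regions of the loss surface. For unconstrained weights and under mild conditions on the activation, a width proportional to the number $M$ of examples suffices at every depth [Ngu19, LDS22]. With one hidden layer, this remains true when the norm of the weights is controlled [HV17, WLP20]. It is natural to expect the same of networks that are both deep and norm-controlled.

Vesseron, Redko and Laclau [VRL20] proposed a route to such a result. If the weights are non-negative and sum to one, they define a flow, and one may hope to identify the local minima of the loss with the Wardrop equilibria of a congestion game. Their analysis concerns linear networks, and a ReLU model that becomes linear under an independence assumption. Their first open problem asks whether the price of anarchy equals one regardless of the graph, the activation and the loss.

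We determine when this programme can succeed for non-linear networks, with no independence assumption. The game exists for every continuous activation, and its equilibria are optimal. Whether the network can descend to an equilibrium is decided by
$$\rho=\min_{1\le k\le L} n_k^{1/k},$$
where $n_k$ is the width of the $k$-th hidden layer from the output. Up to a factor depending only on $L$, this number is the largest sample size that never produces a spurious valley. A ReLU network of constant width thus has spurious valleys up to width $(M/66L)^L$, and none from width $2(M+1)^L$ on. The obstruction is not a lack of capacity, since the label in our examples is one coordinate of the input.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 presents the results with proof sketches, and Section 5 lists open problems. The Appendix contains the complete proofs.

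## 2 Related work

**Width and the loss surface.** Without constraints, a layer of width about $M$ rules out spurious valleys or basins in shallow networks [VBB19] and in several classes of deep ones [Ngu19, LDS22]. With regularization, thresholds linear in $M$ are known for one hidden layer [WLP20] and for sums of parallel subnetworks [HV17]. Freeman and Bruna [FB17] and Baturin [Bat26] bound the barriers between solutions of shallow ReLU networks. Zhang [Zha25] shows that non-negativity can create spurious minima in low-rank matrix recovery. We know of no earlier sharp threshold for deep non-linear networks with normalized or non-negative weights.

**Normalized DNNs.** For ReLU, bounding the $\ell_1$ norm of each neuron's incoming weights is equivalent to bounding the path norm [NTS15]. Barron and Klusowski [BK19] read such weights as a Markov chain running from the output to the input, and we use this chain throughout. Replacing a normalized network by a sparse tree is a known device for approximation [EW20], and Nakhleh and Nowak [NN26] prove a representer theorem for these classes. Our upper bounds, Theorems 1 and 3(i), combine such sparsification with the usual argument for connecting two sparse networks. The new content lies in the lower bounds.

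**Games and DNNs.** Besides [VRL20], Schuurmans and Zinkevich [SZ16] relate critical points to Nash equilibria. Gaubert and Vlassopoulos [GV25] express the output of a ReLU network as the value of a stopping game played backwards, a viewpoint close to the one behind our ReLU construction.

## 3 Background knowledge

**Deep neural networks.** An architecture $N=(n_1,\dots,n_L)$ has one output $o$ at depth $0$, has $n_k$ neurons at depth $k$, and has its inputs at depth $L+1$. Consecutive layers are fully connected, and the number of inputs is set by the sample. A configuration $W$ gives each non-input vertex $v$ weights $w_v=(w_{vu})_u$ on the vertices of the next depth, and a bias $b_v$. We put
$$z_v=b_v+\sum_u w_{vu}h_u,\qquad h_v=\sigma(z_v),\qquad f_W=z_o,$$
with $h_a=x_a$ for an input $a$. On a sample $(x^i,y^i)_{i=1}^M$,
$$\mathrm{loss}(W)=\sum_{i=1}^M\big(f_W(x^i)-y^i\big)^2 .$$

Paths run towards the inputs and follow non-zero weights. A vertex is *used* if a path from $o$ reaches it, and it *sees* the inputs that it can reach. If all used vertices have $\|w_v\|_1=1$, the numbers $|w_{vu}|$ define a random walk from $o$ to the inputs. We write $p_v$ for the law of its endpoint when it starts at $v$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_\Gamma$ for the indicator of a set $\Gamma$, and $e_a$ for a coordinate vector.

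**Valleys.** A *valley* is a path component of a sublevel set $\{\mathrm{loss}\le c\}$ of admissible configurations. Its *floor* is the infimum of the loss on it. A valley is *spurious* if its floor exceeds the global infimum. No continuous descent method can leave a valley. The *price of anarchy* (PoA) of a network on a sample is the supremum of the floors divided by the global infimum, with $0/0=1$. We work with valleys because dead ReLU layers produce flat suboptimal local minima at every width.

**Congestion games.** We follow [RT04], with one population of mass one and possibly infinitely many strategies. An action distribution $\mu$ is a finitely supported probability on the strategies. Strategy $S$ consumes resource $e$ at rate $a_{S,e}\ge0$, which creates the load $\xi_e=\sum_S\mu_Sa_{S,e}$. The cost of $S$ is $\sum_ea_{S,e}c_e(\xi_e)$, and the social cost is $\sum_e\xi_ec_e(\xi_e)$. A *Wardrop equilibrium* is a distribution supported on strategies of least cost. For continuous non-decreasing $c_e$, all equilibria have the same social cost.

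## 4 Main contributions

We first state the assumptions and construct the game. We then give the two sides of the threshold, and finally estimate the height of the barriers.

### 4.1 Problem setup

We consider three constraints, each imposed at every non-input vertex.

- **A1.** $w_v\ge0$ and $\sum_uw_{vu}=1$.
- **A1$^\pm$.** $\|w_v\|_1\le1$.
- **A1$^+$.** $w_v\ge0$.

A1 is the assumption stated in [VRL20], whose appendix normalizes outgoing weights instead. The other two constraints each keep one half of it. Our lower bounds hold in two settings.

- **Setting R.** The activation is ReLU, the biases are trainable and unconstrained, and any one of the three constraints holds.
- **Setting S.** A1 holds and there are no biases, as in [VRL20]. The activation is real analytic on $\mathbb R$ and has a finite limit $\ell$ at $-\infty$. Its derivative is non-zero at $\ell,\sigma(\ell),\sigma(\sigma(\ell)),\dots$

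Setting S covers tanh, sigmoid and softplus, for which $\sigma'>0$. It also covers GELU and SiLU, for which $\ell=\sigma(0)=0$ and $\sigma'(0)=1/2$. Throughout, $\rho=\min_kn_k^{1/k}$.

### 4.2 Non-linear DNNs as congestion games

The construction rests on two classical ideas: equilibria minimize a convex potential [BMW56], and training becomes convex when the width is unrestricted [BRV+05].

**Lemma 1.** *Assume A1, no biases and a continuous activation. For every sample and depth there is a non-atomic congestion game whose action distributions are given by the networks of that depth and arbitrary widths. Its social cost is $2\,\mathrm{loss}+\mathrm{const}$, and its Wardrop equilibria are the networks of least loss over all widths.*

*Proof.* The strategies are the vectors $S\in\mathbb R^M$ of values that a neuron of depth $1$ can take on the sample, in a network of any widths. The output weights form an action distribution. Conversely, any distribution is obtained by placing subnetworks side by side.

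Choose $R\ge|S_i-y^i|$ for all $S$ and $i$. Each example $i$ gives two resources, with rates $R\pm(S_i-y^i)$ and cost $c(\xi)=\xi$. If $r=f_W-y\in\mathbb R^M$ is the residual, the loads are $R\pm r_i$. The social cost is then $2MR^2+2\|r\|^2$, and the cost of $S$ is $2MR^2+2\langle S-y,r\rangle$. Equilibrium therefore means $\langle S-f_W,r\rangle\ge0$ for all $S$. This is the optimality condition for the loss over the convex hull of the strategies. ∎

A sufficiently wide network can always descend to such an optimum.

**Theorem 1.** *Take any of the three constraints, any continuous activation, with or without biases, and any loss that is a convex function of the $M$ outputs. If $n_k\ge2(M+1)^k$ for all $k$, then every sublevel set is path connected, and the infimum of the loss equals its infimum over all widths. This holds in particular if $M+1\le\rho/2$.*

*Proof sketch.* By Carathéodory's theorem, each vertex needs only $M+1$ non-zero weights. Any two configurations can then be moved, at constant loss, into disjoint halves of the network and mixed at the output. ∎

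In the setting of Lemma 1, every valley of such a network therefore contains a Wardrop equilibrium.

### 4.3 Spurious valleys below the threshold

Theorem 1 makes no attempt to share neurons, so one might expect its widths to be far too large. Our main theorem shows that each exponent $k$ is necessary.

**Theorem 2.** *Let $N$ be any architecture with $\rho\ge2$. There is a sample with non-negative inputs of dimension at most $6L\rho+1$ on which the loss has a spurious valley, and which has the following form.*

1. *In Setting R, $M\le66L\rho$, and the label is one input coordinate, $y=x_0$.*
2. *In Setting S, $M\le31L^2\rho$, and $y=\sigma\circ\dots\circ\sigma(x_0)$, with $L$ compositions.*

*In both cases a single path of neurons has zero loss, so $\mathrm{PoA}=\infty$.*

*Proof sketch.* Choose $k$ with $n_k=\rho^k$. We build a layered graph with $O(L\rho)$ vertices and exactly $n_k$ routes of length $k$. Its vertices are the input coordinates other than $0$. Unfolding it gives a tree network $W^*$ that ignores $x_0$ and occupies all of layer $k$.

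A few examples per vertex impose a local rule on every network that fits them. A neuron responsible for a vertex must see no other vertex of that level, must see all its successors, and must see some vertex of each earlier level. Applied recursively, the rule forces a separate neuron for every route, none of which sees $x_0$. The only way out is to ignore the graph and use $x_0$ alone. A mixture of the two solutions would need $n_k+1$ neurons.

One more example then gives the tree a small positive loss. We obtain a continuous function $\Phi$, measuring the influence of $x_0$, with $\Phi(W^*)=0$ and
$$0=\min\mathrm{loss}<\inf_{\Phi\le1/2}\mathrm{loss}\le\mathrm{loss}(W^*)<\inf_{\Phi=1/2}\mathrm{loss}.\tag{1}$$
The valley of $W^*$ at level $\mathrm{loss}(W^*)$ stays in $\{\Phi<1/2\}$, so it is spurious. ∎

Combining the two theorems locates the threshold for every architecture.

**Corollary 1.** *Let $\rho\ge2$, and let $M^*$ be the largest $M$ such that $\mathrm{PoA}=1$ on all samples of size at most $M$. In Setting R,*
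$$\lfloor\rho/2\rfloor-1\le M^*<66L\rho .$$
*At constant width $n$, we have $\mathrm{PoA}=1$ if $n\ge2(M+1)^L$. We have $\mathrm{PoA}=\infty$ on some sample of size at most $M$ if $2^L\le n\le(M/66L)^L$. The same holds in Setting S with $31L^2$ in place of $66L$.*

With $L=\lfloor M/132\rfloor$, a ReLU network of width $2^{\Omega(M)}$ can thus be trapped while fitting a linear function on $M$ points.

**Corollary 2.** *Under A1 or A1$^\pm$, the loss in Theorem 2 has a local minimum that is not global, and all sufficiently close samples also have a spurious valley.*

*Proof.* The infimum over $\{\Phi\le1/2\}$ is attained, by compactness in Setting S and by Lemma 4 in Setting R. By (1), it is attained in the open set $\{\Phi<1/2\}$. The functions $f_W$ are uniformly Lipschitz near the sample. A small perturbation therefore changes $\sqrt{\mathrm{loss}}$ by a uniformly small amount, which preserves the strict inequalities in (1). ∎

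All Wardrop equilibria have the same social cost. On these samples, no game whose social cost is the loss can therefore have every local minimum as an equilibrium, as the first open problem of [VRL20] requires. That problem also mentions architectures such as U-Nets. Skip connections of this kind do not lower the threshold.

**Corollary 3.** *In Setting R at constant width $n$, add full connections between any pairs of hidden layers, or from hidden layers to the output. Let the constraint at each vertex apply to all its incoming weights. The constant-width statements of Corollary 1 remain true, with $4(M+1)^L$ in place of $2(M+1)^L$.*

*Proof.* After sparsification, at most $\sum_{i=1}^k(M+1)^i\le2(M+1)^k$ neurons of depth $k$ are used, and the proof of Theorem 1 applies. For the lower bound take $k=L$. The proof in Setting R uses only that depth increases strictly along paths, and that every path from $o$ to an input meets layer $k$. ∎

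### 4.4 Height of the barriers

Theorem 2 gives no estimate on the depth of its valleys, which may be very shallow. For a richer target, we now show that the barriers are also governed by $\rho$. Let $\mathrm{err}=\sqrt{\mathrm{loss}/M}$.

**Theorem 3.** *Consider Setting S with $\rho\ge2$.*

*(i) On any sample with inputs in $[-R,R]^d$, any two configurations $W,W'$ are joined by a path on which*
$$\mathrm{err}\le\max\{\mathrm{err}(W),\mathrm{err}(W')\}+C\rho^{-1/2},\qquad C=C(L,\sigma,R).$$

*(ii) Let all widths equal $q^L$ for an integer $q\ge2$, so that $\rho=q$. There are a sample of size $O(L^2\rho)$ with minimum loss zero, and a configuration $W$, with the following properties. The valley of $W$ at level $\mathrm{loss}(W)$ has $\mathrm{err}\ge c\rho^{-37}$ throughout. Every path from $W$ to a global minimum reaches $\mathrm{err}\ge\mathrm{err}(W)+c\rho^{-19}$. The constant $c>0$ and a bound on the inputs depend only on $L$ and $\sigma$.*

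The exponents are not optimized, but they do not depend on $L$. Along the widths $n=q^L$, the worst-case barrier is therefore $n^{-\Theta(1/L)}$.

*Proof sketch.* Part (i) replaces Carathéodory's theorem by sampling. For (ii), we use two tree networks that differ by a permutation of some inputs. Halfway between them, an accurate network must distinguish $(q+1)q^{L-1}$ outcomes of comparable probability with only $q^L$ neurons. ∎

## 5 Open problems

**Dependence on depth.** The bounds of Corollary 1 differ by a factor of order $L$ for ReLU.

**Open Problem 1.** *For $L\ll M$, is the critical width in Setting R of order $(\Theta(M))^L$, of order $(\Theta(M/L))^L$, or in between?*

**Typical data.** Our samples are worst-case. They fill an open set, but we say nothing about how often training reaches the valleys.

**Open Problem 2.** *For random data and random initialization, does a width polynomial in $M$ and $L$ suffice for projected gradient descent to approach a Wardrop equilibrium?*

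**Direct access to the input.** Corollary 3 does not cover connections that bypass the layer next to the input.

**Open Problem 3.** *What is the critical width when the hidden weights are non-negative and every layer has unconstrained connections to the input?*

# Appendix

## Proof of Theorem 1

View each $h_u$ as a vector in $\mathbb R^M$. The vector $\sum_uw_{vu}h_u$ lies in the convex hull of the $h_u$ under A1, in that of the $\pm h_u$ under A1$^\pm$, and in their cone under A1$^+$. By Carathéodory's theorem, some admissible $w_v'$ with at most $M+1$ non-zero entries gives the same vector. Moving $w_v$ linearly to $w'_v$ is admissible and changes no value on the sample. After doing so at every vertex, at most $(M+1)^k$ neurons of depth $k$ are used. This applies to networks of any widths, which proves the claim about the infimum.

The parameters of an unused neuron can be changed freely. A used neuron can also be moved to an unused position of its layer: copy its parameters there, then transfer linearly the weights that used vertices place on it. Neither operation changes the output.

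Given $W$ and $W'$, sparsify both. In each layer $k$, move the used neurons of $W$ into the first $(M+1)^k$ positions and those of $W'$ into the remaining ones. By overwriting unused neurons, give both configurations the same hidden parameters. Finally, interpolate the parameters of the output vertex. The outputs are affine along this last segment, so the loss never exceeds $\max\{\mathrm{loss}(W),\mathrm{loss}(W')\}$. ∎

## Proof of Theorem 2

### The tree network

Fix $k$ with $n_k=\rho^k$.

**Lemma 2.** *There is a directed graph with a root followed by levels $H_1,\dots,H_L$, with edges from each level to the next, such that:*

- *every vertex is reachable from the root, and every vertex outside $H_L$ has at least two successors;*
- *$|H_j|\le6\rho$ for all $j$;*
- *the number $m_j$ of paths from the root to $H_j$ satisfies $m_j\le n_j$, and $m_k=n_k$.*

*Proof.* For $0\le j<k$, put $m_j=2^{\lfloor j\log_2\rho\rfloor}\le\rho^j$. The ratios $q_j=m_j/m_{j-1}$ are integers in $[2,2\rho]$. Write $n_k=s\,m_{k-1}+r$ with $0\le r<m_{k-1}$, so that $2\le s<2\rho$. Expand $r$ in the mixed radix $(q_1,\dots,q_{k-1})$, most significant digit first.

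A vertex of level $j<k$ is one of $q_j$ digits together with a flag in $\{<,=,>\}$. The flag compares the digits read so far with those of $r$, and the root has flag $=$. Below level $k$, each next digit gives one successor. Exactly $r$ paths reach level $k-1$ with flag $<$.

Level $k$ has $s+1$ vertices. The vertices of level $k-1$ with flag $<$ are joined to all of them, and the others to the first $s$. This gives $n_k$ paths. Each later level has two vertices, joined to the whole preceding level, so $m_j=2^{j-k}n_k\le\rho^j\le n_j$. Finally, delete the unreachable vertices. ∎

Let $H=\bigcup_jH_j$ and $D=|H|$, so that $2L\le D\le6L\rho$. The input coordinates are $H\cup\{0\}$. We call a path $\alpha=(a_1,\dots,a_j)$ from the root a *route* of length $j$.

The *tree network* $W^*$ has one neuron of depth $j$ for each route of length $j$, and its output corresponds to the empty route. A route shorter than $L$ puts uniform weights on its one-step extensions. A route of length $L$ puts weight $1/L$ on each of the inputs $a_1,\dots,a_L$. The remaining neurons are unused and get arbitrary weights satisfying A1.

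Stars denote quantities computed in $W^*$, and $p^*=p^*_o$. For a route grown by choosing successors uniformly,
$$p^*_\alpha(b)=\tfrac1L\,\mathbb P(\text{the route visits }b\mid\text{it begins with }\alpha).$$

In an arbitrary configuration, say that a used neuron *carries* the route $(a_1,\dots,a_j)$ if it does not see $0$ and, for each $i\le j$, the set of inputs it sees in $H_i$ is exactly $\{a_i\}$. Distinct routes of equal length need distinct neurons. Since $m_k=n_k$, we get:
$$\text{if every route of length }k\text{ is carried by a neuron of depth }k,\text{ then }p_o(0)=0.\tag{2}$$

### Setting R

Give $W^*$ the bias $-1$ at each hidden neuron and the bias $L$ at the output. Put $\theta_j=L+1-j$. As long as no pre-activation is negative, a route $\alpha$ of length $j$ has pre-activation $\langle p^*_\alpha,x\rangle-\theta_j$, and the output is $\langle p^*,x\rangle$.

Choose $K$ so that $Kp^*_\alpha(b)\ge L$ whenever $p^*_\alpha(b)>0$. For $\Gamma\subseteq H$, let $x(\theta,\lambda,\Gamma)$ be the point with
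$$x_a=\theta+\lambda\mathbf 1_\Gamma(a)\quad(a\in H),\qquad x_0=\theta+\lambda p^*(\Gamma).$$
For $b\in H_j$, let $S_b=H_j\setminus\{b\}$. Let $\Gamma_b$ consist of $b$ and the vertices of $H_{j-1}$ that are not predecessors of $b$, with $\Gamma_b=\{b\}$ if $j=1$. The *reference points* are:

- **(R0)** $x^\circ=L\mathbf 1$;
- **(R1)** $x(0,K,H_i)$, for each $i$;
- **(R2)** $x(\theta_j,K,\Gamma_b)$, for each $j$ and $b\in H_j$;
- **(R3)** $x(\theta_j,K,S_b)$, for each $j$ and $b\in H_j$;
- **(R4)** $x^b=x(\theta_j,2K,S_b)$, for each $j$ and $b\in H_j$.

The *core sample* consists of $x$ and $x+\mathbf 1$ for each reference point $x$, and of $x^b-e_b$ for each $b\in H$. We add the three points $T\mathbf 1$, $(T+1)\mathbf 1$ and $(T+2)\mathbf 1$, where $T$ exceeds every coordinate of the core sample. Every point is non-negative and is labelled by its coordinate $x_0$. Let $\mathrm{loss}_0$ be the loss on these points.

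We check that $\mathrm{loss}_0(W^*)=0$. Let $\alpha$ have length $i\ge1$. At a reference point we need $\theta+\lambda p^*_\alpha(\Gamma)\ge\theta_i$. This is clear for (R0) and (R1), and for (R2)–(R4) when $i\ge j$. When $i<j$, extend $\alpha$ to a vertex $a\in H_{j-1}$. Some successor of $a$ lies in $S_b$. Also, either $a\in\Gamma_b$ or $b$ is a successor of $a$. In all cases $p^*_\alpha(\Gamma)>0$, which suffices by the choice of $K$.

Hence $W^*$ fits the reference points, their translates and the three diagonal points. Now pass from $x^b$ to $x^b-e_b$, with $b\in H_j$. A route of length $j$ that ends in $b$ has pre-activation $0$ at $x^b$, so its value stays $0$. The other routes of length $j$ do not see $b$. The output is therefore unchanged, as required.

**Lemma 3.** *If $W$ satisfies A1$^\pm$ and fits the core sample, then $p_o(0)\in\{0,1\}$, and $f_W(x^\circ+te_0)=L+t\,p_o(0)$ for $t\in[0,1]$.*

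*Proof.* **Step 1: linearity at the reference points.** Let $x$ be a reference point. Let $\gamma_v\in[0,1]$ be the difference quotient of ReLU between $z_v(x)$ and $z_v(x+\mathbf 1)$, with $\gamma_v=0$ if these coincide. Summing over the paths from $o$ to the inputs,
$$1=f_W(x+\mathbf 1)-f_W(x)=\sum_{\text{paths}}\prod w\prod\gamma\le\sum_{\text{paths}}\prod|w|\le1 .$$
Equality has three consequences:

- every used non-input vertex has $\|w_v\|_1=1$;
- every path from $o$ to an input has a positive product of weights;
- every used neuron has $\gamma_v=1$, so $z_v(x)\ge0$ and $z_v(x+\mathbf 1)\ge0$.

For a used vertex $v$, let $s_v$ be the sign of the product of weights on a path from $o$ to $v$. It does not depend on the path, because all such paths share a continuation to an input. Used inputs have sign $+1$, and $s_vw_{vu}=|w_{vu}|s_u$. By induction from the inputs, $s_vz_v$ and $s_vh_v$ are non-decreasing in every coordinate.

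It follows that $z_v\ge0$ on each box $[x,x+\mathbf 1]$, for every used neuron $v$. On all these boxes, the used part of the network agrees with the one in which ReLU is replaced by the identity. So there are constants $\tau_v$, common to all the boxes, with
$$s_vz_v(x')=\langle p_v,x'\rangle-\tau_v .$$
The point (R0) gives $\tau_o=0$, which proves the second assertion.

Put $\mu_v(\Gamma)=p_v(\Gamma)+p_v(0)p^*(\Gamma)$. For a used neuron with $s_v=+1$ and a reference point $x(\theta,\lambda,\Gamma)$, the inequality $z_v\ge0$ reads
$$\tau_v\le\theta+\lambda\mu_v(\Gamma).\tag{3}$$

**Step 2: a neuron for each vertex.** Let $b\in H_j$. We claim that every path from $o$ to $b$ contains a neuron $v$ with $s_v=+1$ and $z_v(x^b)=0$.

Suppose that some path does not, and pass from $x^b$ to $x^b-e_b$. No $s_uh_u$ increases, and the input $b$ strictly decreases. If $s_uh_u$ strictly decreases at a vertex of the path, then $s_vz_v$ strictly decreases at the preceding vertex $v$. If $v$ is a neuron with $s_v=+1$, then $z_v(x^b)>0$, so $h_v$ strictly decreases. If $s_v=-1$, then $z_v$ strictly increases from a non-negative value, so $-h_v$ strictly decreases. Hence $f_W$ strictly decreases, although the two labels are equal. This proves the claim.

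Call a used neuron with $s_v=+1$ and $z_v(x^b)=0$ a *$b$-gate*. It has $\tau_v=\theta_j+2K\mu_v(S_b)$. We apply (3) to it three times.

- By (R3), $\mu_v(S_b)=0$. So $\tau_v=\theta_j$ and, since $p^*(S_b)>0$, the gate sees neither $0$ nor any input in $S_b$.
- By (R1) and $\theta_j>0$, it sees an input in every level $H_i$.
- By (R2) and $\theta_j>\theta_{j+1}$, it sees an input in $\Gamma_c$ for each $c\in H_{j+1}$. If $c$ is a successor of $b$, then $\Gamma_c\setminus\{c\}\subseteq S_b$. So the gate sees every successor of $b$.

**Step 3: a neuron for each route.** Suppose $p_o(0)<1$. For $b\in H_1$, fitting (R2) gives $p_o(b)=(1-p_o(0))p^*(b)>0$. So $v_0=o$ sees every successor of the root.

Fix a route $(a_1,\dots,a_L)$, and let $a_0$ be the root. Suppose that $v_{j-1}$ is used and sees all successors of $a_{j-1}$. Take a path from $o$ through $v_{j-1}$ to the input $a_j$. It contains an $a_j$-gate $v_j$. The vertex $v_{j-1}$ sees a second successor of $a_{j-1}$, which lies in $S_{a_j}$, and so do all earlier vertices of the path. Hence $v_j$ comes strictly after $v_{j-1}$.

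We obtain $L$ neurons of strictly increasing depth, so $v_j$ has depth $j$. It sees an input in every level, and it sees only inputs that $v_1,\dots,v_{j-1}$ all see. It therefore carries $(a_1,\dots,a_j)$. Every route of length $k$ extends to one of length $L$, so (2) gives $p_o(0)=0$. ∎

The parameter space is not compact, so we need a lemma to pass to limits.

**Lemma 4.** *Let $X$ be a finite set of points.*

*(a) Under A1 or A1$^\pm$, the set of vectors $(f_W(x))_{x\in X}$ is closed.*

*(b) Suppose that $x\le T\mathbf 1$ for all $x\in X$, and that $\mathrm{loss}_0(W_n)\to0$ under any of the three constraints. Then a subsequence of $f_{W_n}$ converges on $X$ to $f_W$, for some $W$ satisfying A1$^\pm$.*

*Proof.* (a) Treat the neurons in order, starting next to the inputs. If $z_v>0$ on $X$, lower $b_v$ until $\min_Xz_v=0$, and compensate in the biases of the vertices that read $v$. If $z_v<0$ on $X$, raise $b_v$ until $\max_Xz_v=0$. The outputs on $X$ do not change. Each $z_v$ is $1$-Lipschitz for the sup norm, so the hidden biases are now bounded in terms of $X$. The output bias is bounded whenever the outputs are. Compactness gives the claim.

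(b) Under A1 or A1$^\pm$, the functions are $1$-Lipschitz and converge at $x^\circ$, so (a) applies.

Under A1$^+$, all neurons and the output are convex and non-decreasing. Set to zero the outgoing weights of the neurons that vanish at $(T+1)\mathbf 1$. This leaves $f=f_{W_n}$ unchanged on $\{x\le(T+1)\mathbf 1\}$. In the pruned network, let $V_v$ be the sum of the weight products over the paths from $v$ to the inputs. All retained neurons are positive at $(T+1)\mathbf 1$, so $V_o$ is the left derivative of $t\mapsto f(t\mathbf 1)$ at $T+1$. By convexity,
$$f((T+1)\mathbf 1)-f(T\mathbf 1)\le V_o\le f((T+2)\mathbf 1)-f((T+1)\mathbf 1).$$
Hence $V_o\to1$. Neurons with $V_v=0$ are constant and can be absorbed into biases. At the other vertices, use the weights $w_{vu}V_u/V_v$ and the bias $b_v/V_v$. The resulting network satisfies A1$^\pm$ and computes $f/V_o$ on $X$, so the previous case applies. ∎

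We can now conclude. Put $\Phi(W)=f_W(x^\circ+e_0)-L$ and $\gamma=\inf_{\Phi=1/2}\mathrm{loss}_0$. If $\gamma$ were zero, Lemma 4(b) would give an exact fit of the core sample with $\Phi=1/2$, contradicting Lemma 3. Choose $\eta\in(0,1]$ with $\eta^2<\gamma$, and add the example $(x^\circ+\eta e_0,\,L+\eta)$. Then $\Phi(W^*)=0$ and $\mathrm{loss}(W^*)=\eta^2<\gamma$.

If the loss had infimum zero on $\{\Phi\le1/2\}$, Lemma 4(b) would give an exact fit of the core sample and of the new example with $\Phi\le1/2$. By Lemma 3, the new example forces $\Phi=p_o(0)=1$, a contradiction.

A single path to the input $0$, with unit weights and zero biases, fits all examples. It satisfies all three constraints, as does $W^*$. This proves (1). The sample size is
$$2(1+L+3D)+D+4\le11D\le66L\rho .\qquad∎$$

### Setting S

Let $F_i$ be the $i$-fold composition of $\sigma$, with $F_0(t)=t$, and let $F=F_L$. Let $v_j$ be the position at depth $j$ of the random walk from $o$. Define
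$$\kappa_j(t)=\frac{d}{dt}\log\big|\sigma'(F_{L-j}(t))\big|,\qquad Q_j(u)=\mathbb E\,\langle p_{v_j},u\rangle^2 .$$
The next lemma shows that the outputs reveal the second moments $Q_j$ of each layer separately.

**Lemma 5.** *There are $t_1,\dots,t_L>0$ with $F'(t_i)\ne0$ such that the matrix $(\kappa_j(t_i))$ is invertible. For each $t=t_i$, as $u\to0$,*
$$f_W(t\mathbf 1+u)=F(t)+F'(t)\Big(\langle p_o,u\rangle+\tfrac12\sum_{j=1}^L\kappa_j(t)Q_j(u)\Big)+O(\|u\|_\infty^3),\tag{4}$$
*uniformly in $W$, the widths and the input dimension.*

*Proof.* The functions $g_i=(\log|\sigma'\circ F_i|)'$ are meromorphic near the real line. Suppose that a non-trivial combination $\sum_{i<L}c_ig_i$ vanishes on an interval, and let $i_0$ be the least index with $c_{i_0}\neq0$. Since $g_i=(g_{i-i_0}\circ F_{i_0})F_{i_0}'$, we may assume $i_0=0$. By analytic continuation, the relation holds on all of $\mathbb R$.

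For $i\ge1$, $\sigma'(F_i(t))$ has a non-zero limit as $t\to-\infty$. Near $-\infty$ these $g_i$ have no poles, so $g_0$ has none either. Integrating the relation shows that $\log|\sigma'(t)|$ has a finite limit at $-\infty$. This is impossible, because $\sigma$ has a finite limit there. The $\kappa_j$ are thus linearly independent on every interval, and the $t_i$ exist.

For (4), differentiate in the direction $u$ at $t\mathbf 1$. Let $v$ have depth $j$, and put $i=L+1-j$. By induction from the inputs, $h_v=F_i(t)$ and $h_v'=F_i'(t)\langle p_v,u\rangle$. The chain rule then gives
$$\frac{h_v''}{F_i'(t)}=\kappa_j(t)\langle p_v,u\rangle^2+\sum_{v'}w_{vv'}\frac{h_{v'}''}{F_{i-1}'(t)} .$$
Unrolling this identity yields the quadratic term. Every layer takes convex combinations, so the same induction bounds the third derivatives near $t\mathbf 1$ by $C(L,\sigma)\|u\|_\infty^3$. ∎

Let $P(a,b)$ be the probability that a uniform successor of $a$ is $b$. Let $\pi(b)=Lp^*(b)$, which lies in $(0,1)$. We use the following directions, all with $u_0=0$ and $\langle p^*,u\rangle=0$:

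- **(U1)** $L\mathbf 1_{H_i}-\mathbf 1_H$, for each $i$;
- **(U2)** $Le_b-\pi(b)\mathbf 1_H$, for each $b\in H$;
- **(U3)** $e_c-\sum_{a\in H_j}P(a,c)e_a$, for each $1\le j<L$ and $c\in H_{j+1}$.

For small $\delta>0$, create one example for each $t_i$, each direction $u$ and each sign. Its coordinates in $H$ are those of $t_i\mathbf 1\pm\delta u$. Its label $y$ is the output of $W^*$, which does not depend on $x_0$. Its coordinate $x_0$ is the solution of $F(x_0)=y$ near $t_i$. By (4),
$$x_0=t_i+\tfrac{\delta^2}2\sum_j\kappa_j(t_i)Q_j^*(u)+O(\delta^3).$$
Put $\Phi(W)=p_o(0)$.

**Lemma 6.** *For small enough $\delta$, no configuration with $\Phi=1/2$ fits these examples.*

*Proof.* By (4), such a fit would satisfy
$$\pm\delta\langle p_o,u\rangle+\tfrac{\delta^2}2\sum_j\kappa_j(t_i)\big(Q_j(u)-\tfrac12Q_j^*(u)\big)=O(\delta^3).$$
Suppose that such fits exist for a sequence $\delta\to0$. Add and subtract the two signs, invert the matrix of Lemma 5, and pass to a limit in the compact parameter space. We obtain a configuration with $p_o(0)=1/2$ such that
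$$\langle p_o,u\rangle=0,\qquad Q_j(u)=\tfrac12Q_j^*(u)$$
for all $j$ and all listed $u$.

Put $r_v=p_v(H)$. For (U1), all $Q_j^*$ vanish, so every used neuron has $p_v(H_i)=r_v/L$ for all $i$.

Fix $b\in H_j$ and write $\pi=\pi(b)$. At the random neuron $v=v_j$, put $r=r_v$ and write $Lp_v(b)=r\xi$ with $\xi\in[0,1]$. For (U2) we have $\langle p_v,u\rangle=r(\xi-\pi)$ and $Q_j^*(u)=\pi(1-\pi)$. Also $\mathbb Er=1/2$ and $\mathbb Er\xi=\pi/2$. Therefore
$$\tfrac12\pi(1-\pi)=\mathbb E\,r^2(\xi-\pi)^2\le\mathbb E\,r(\xi-\pi)^2=\mathbb E\,r\xi^2-\tfrac12\pi^2\le\tfrac12\pi(1-\pi).$$
Both inequalities are equalities. Whenever $r>0$, the second gives $\xi\in\{0,1\}$, and the first then gives $r=1$.

So a used neuron of depth $j$ that sees an input in $H$ does not see $0$. It sees an input in every level, and exactly one input $a$ in $H_j$. For (U3) with $c\in H_{j+1}$ we have $Q_j^*=0$. The neuron thus has $p_v(c)=P(a,c)/L$, and it sees every successor of $a$.

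The output sees all of $H_1$, since $Lp_o(b)=\pi(b)/2$. If a vertex carries $\alpha$ and sees a successor $c$, then one of the neurons it reads sees $c$, and that neuron carries $(\alpha,c)$. By induction, every route of length $k$ is carried at depth $k$. Then (2) gives $p_o(0)=0$, a contradiction. ∎

Fix such a $\delta$, small enough that all inputs are positive. By compactness, the loss on these examples is at least some $\gamma>0$ on $\{\Phi=1/2\}$. Add the example $(t_1\mathbf 1+\eta e_0,\,F(t_1+\eta))$. By (4), its residual is
$$\eta F'(t_1)(\Phi(W)-1)+O(\eta^2).$$
For small $\eta>0$, this is bounded away from zero on $\{\Phi\le1/2\}$, while $\mathrm{loss}(W^*)<\gamma$. A single path to the input $0$ fits all examples, so (1) holds. The sample size is at most
$$2L(L+2D)+1\le5LD+1\le31L^2\rho .\qquad∎$$

## Proof of Theorem 3

**Part (i).** Let $s=\lfloor\rho/2\rfloor$, and use the root mean square norm on the sample. All values in the network lie in a compact interval, on which $\sigma$ is Lipschitz. The average of $s$ independent draws from $w_v$ approximates $z_v$ with mean squared error $O(1/s)$. So some weights with at most $s$ non-zero entries approximate $z_v$ within $O(s^{-1/2})$. This is Maurey's argument, as used in [EW20].

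Move the weights linearly to these sparse ones, one layer at a time. Averaging does not increase the error, so the output moves by $O(s^{-1/2})$ in total. At most $s^k\le n_k/2$ neurons of depth $k$ are then used, and the proof of Theorem 1 connects the two sparse configurations.

**Part (ii).** All implicit constants depend only on $L$ and $\sigma$.

*The sample.* The inputs are the pairs $(j,a)$ with $0\le j\le L$ and $a\in[q]$. For a permutation $\varphi$ of $[q]$, let $W^\varphi$ be the complete $q$-ary tree with uniform weights. Its neuron $(a_1,\dots,a_L)$ of depth $L$ averages the $L+1$ inputs $(0,\varphi(a_1)),(1,a_1),\dots,(L,a_L)$. All labels are the outputs of $W^{\mathrm{id}}$.

Let $\delta=c_0q^{-6}$, with $c_0$ small. The main examples are the points $t_i\mathbf 1\pm\delta u$, where $u$ ranges over
$$(L+1)e_{j,a}-\tfrac1q\mathbf 1\qquad\text{and}\qquad(L+1)\sum_ae_{j,a}-\mathbf 1 .$$
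By symmetry, every $W^\varphi$ fits them. We add the $2L$ examples $t_i\mathbf 1\pm\delta^2u^\circ$, where $u^\circ=(L+1)(e_{0,1}-e_{1,1})$.

Put $\Psi=Q_1(u^\circ)$, and take $W=W^\varphi$ with $\varphi(1)\ne1$. Then $\Psi(W^{\mathrm{id}})=0$ and $\Psi(W)=2/q$. By (4), $\sqrt{\mathrm{loss}(W)}=O(\delta^4)$. If all residuals on the added examples are at most $\delta^6$ in absolute value, Lemma 5 gives $\Psi=O(\delta^2)<1/q$. Hence $\sqrt{\mathrm{loss}}\ge\delta^6$ on $\{\Psi\ge1/q\}$.

It remains to show that $\sqrt{\mathrm{loss}}\ge\delta^3$ on $\{\Psi=1/q\}$. Both claims then follow from $M=O(q)$. Suppose that a configuration has $\Psi=1/q$ and all residuals at most $\delta^3$ in absolute value. By Lemma 5, for the main directions, $\langle p_o,u\rangle$ and all $Q_k(u)$ are within $O(\delta)$ of their values in $W^{\mathrm{id}}$.

*Rounding.* Let $X_j^k=(L+1)\,p_{v_k}(j,\cdot)\in\mathbb R_+^q$, which is a martingale in $k$. Let $U$ be the uniform probability vector, and put $j'=\max(j,1)$. Summing over $a$ and using $q\delta\le\sqrt\delta$, we get $\mathbb E(\|X_j^k\|_1-1)^2=O(\delta)$ and
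$$\mathbb E\|X_j^k-U\|_2^2=\begin{cases}O(\sqrt\delta)&\text{if }k<j',\\ 1-\frac1q+O(\sqrt\delta)&\text{if }k\ge j'.\end{cases}$$
Orthogonality of martingale increments gives $\mathbb E\|X_j^L-X_j^{j'}\|_2^2=O(\sqrt\delta)$.

Let $X=X_j^k$ with $k\ge j'$, so that $\mathbb E\|X\|_2^2=1+O(\sqrt\delta)$. Let $Z$ be the first index of a largest entry of $X$. From $\|X\|_2^2\le\|X\|_\infty\|X\|_1$ we obtain
$$\|X-e_Z\|_2^2=\|X\|_2^2-2\|X\|_\infty+1\le1-\|X\|_2^2+2(L+1)\big|\|X\|_1-1\big| .$$
Hence $\mathbb E\|X-e_Z\|_2^2=O(\sqrt\delta)$. Write $Z_j$ for this index when $k=j'$, and $\widehat Z_j$ when $k=L$. The estimates above give $\mathbb P(Z_j\ne\widehat Z_j)=O(\sqrt\delta)$.

*Counting.* Up to errors $O(\delta^{1/4})$, each value of $Z_0$ and of $Z_1$ has probability $1/q$. Up to the same errors, $\Psi=1/q$ is the probability that exactly one of them equals $1$. So $\mathbb P(Z_0=Z_1=1)=\frac1{2q}+O(\delta^{1/4})$. Each of the $q+1$ events
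$$\{Z_1=a\}\ \ (a\ne1),\qquad\{Z_1=1,\,Z_0=1\},\qquad\{Z_1=1,\,Z_0\ne1\}$$
therefore has probability at least $1/(3q)$. Let $Y$ record which of them occurs.

For $j\ge2$, the walk up to depth $j-1$ determines $Y,Z_2,\dots,Z_{j-1}$. Given that part of the walk, the law of $Z_j$ is within $O(\delta^{1/4})$ of $X_j^{j-1}$, and hence of $U$, in expected Euclidean norm. The law of $(Y,Z_2,\dots,Z_L)$ is thus within $O(\sqrt q\,\delta^{1/4})$ in total variation of
$$\nu=\mathrm{law}(Y)\otimes U^{\otimes(L-1)} .$$
The same bound holds when every $Z_j$ is replaced by $\widehat Z_j$.

After this replacement, the vector is a function of $v_L$, so it takes at most $q^L$ values. But $\nu$ has $(q+1)q^{L-1}$ atoms, each of mass at least $1/(3q^L)$. At least $q^{L-1}$ of them are missed, so
$$\frac1{3q}\le O\big(\sqrt q\,\delta^{1/4}\big)=O\big(c_0^{1/4}/q\big).$$
This is false for small $c_0$. ∎

## References

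- [Bat26] S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
- [BK19] A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
- [BMW56] M. Beckmann, C. B. McGuire and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
- [BRV+05] Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau and P. Marcotte. Convex neural networks. *NIPS*, 2005.
- [EW20] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
- [FB17] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.
- [GV25] S. Gaubert and Y. Vlassopoulos. ReLU and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582, 2025.
- [HV17] B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
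- [LDS22] D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. *SIAM Journal on Optimization*, 2022.
- [Ngu19] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.
- [NN26] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- [NTS15] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- [RT04] T. Roughgarden and É. Tardos. Bounding the inefficiency of equilibria in nonatomic congestion games. *Games and Economic Behavior*, 2004.
- [SZ16] D. Schuurmans and M. Zinkevich. Deep learning games. *NIPS*, 2016.
- [VBB19] L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- [VRL20] N. Vesseron, I. Redko and C. Laclau. Deep neural networks are congestion games: from loss landscape to Wardrop equilibrium and beyond. arXiv preprint, 2020.
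- [WLP20] Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks. arXiv:2006.05900, 2020.
- [Zha25] R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.
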